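\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{problem*}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\MPB}{\mathit{MPB}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Su}{\mathsf{S}}
\newcommand{\Pe}{\mathsf{P}}
\newcommand{\home}{\mathsf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{0}}

\title{Competitive Equilibrium with Chores:\\ Hardness One Transfer Away from Equal Incomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far beyond equal incomes one can efficiently approximate a competitive equilibrium (CE) with divisible chores and linear disutilities. Chaudhury, Garg, McGlaughlin and Mehta gave an FPTAS for CE with equal incomes (CEEI), and proved that inverse-polynomial accuracy is PPAD-hard in the exchange model. Their hard markets are remote from CEEI: an agent owns parts of at most two chores and is able to do only two.

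We strengthen their hardness theorem in three ways. All disutilities in our markets are finite, and $n$ is the number of agents.
\begin{itemize}
\item Finding a $(1-n^{-10})$-approximate CE is PPAD-hard in markets obtained from CEEI by letting \emph{one} agent pass her share of \emph{one} chore to another agent.
\item Inverse-polynomial hardness holds for \emph{every} polynomial-time computable family of non-Fisher endowment matrices with enough chores. The required number of chores is a fixed polynomial in the inverses of the smallest average share and of the distance from the Fisher model.
\item If all endowments are within a factor $1\pm t$ of equal, with $1/t$ given in unary, then error $2t$ is achievable in polynomial time, while error $t^{1+\vartheta}$ is PPAD-hard for every fixed $\vartheta>0$.
\end{itemize}
\end{abstract}

\section{Introduction}
A competitive equilibrium (CE) is a set of prices at which the bundles that the agents choose for themselves use up the supply exactly. In the \emph{exchange} model, an agent's budget is the value of what she owns. In the \emph{Fisher} model she owns the same fraction of every item, so her share of the total budget does not depend on prices. When these fractions are all equal we obtain \emph{CE with equal incomes} (CEEI). Throughout, items are divisible and preferences are linear.

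\paragraph{CE with goods.} For goods, the pattern of ownership does not affect tractability. Polynomial-time algorithms are known for Fisher markets~\cite{DPSV08} and for exchange markets~\cite{Jai07,GV19}.

\paragraph{CE with chores.} For chores, ownership matters. Approximate CEEI has an FPTAS~\cite{BCM22}. Chaudhury, Garg, McGlaughlin and Mehta~\cite{CGMM22a} gave a combinatorial one, and they compute an exact CEEI in time $\tilde O(n^2m^2/\alpha^2)$ for $n$ agents and $m$ chores when all disutilities are powers of $1+\alpha$. They also proved that finding a $(1-1/\poly(n))$-approximate CE in the exchange model is PPAD-hard, under conditions that guarantee existence. More recently, Liu, Ma, Tao, Yang and Zheng~\cite{LMT26} and Kroer, Mehta and Nan~\cite{KMN26} proved that \emph{exact} CE in the Fisher model is CLS-complete.

These results leave a wide gap between the easy and the hard approximation problems. The reduction of~\cite{CGMM22a} stores a whole polymatrix game in the endowment matrix, whose rank grows with the game, and almost all of its disutilities are infinite. One might therefore hope for an FPTAS when disutilities are finite, when the endowment matrix has low rank, or when it is close to that of CEEI. We show that there is none even under all three assumptions together, unless PPAD $=$ P.

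Our reduction does not need to choose the endowments at all. Let $W=(w_{ij})$ be an endowment matrix, with each column summing to one. Define
\begin{equation}\label{eq:params}
\pi_i=\frac1m\sum_j w_{ij},\qquad \nu=\min_i\pi_i,\qquad
\tau=\max_{j,i,i'}\Big(\frac{w_{ij}}{\pi_i}-\frac{w_{i'j}}{\pi_{i'}}\Big).
\end{equation}
Here $\pi_i$ is the \emph{average share} of agent $i$. We assume that every agent owns something, so $\nu>0$. We call $\tau$ the \emph{skew} of $W$. It is zero exactly for Fisher markets.

\begin{theorem}\label{thm:main}
Let $(W_n)$ be any family of rational endowment matrices such that $W_n$ has $n$ rows and is computable in time $\poly(n)$. Suppose that each $W_n$ has $\nu,\tau>0$ and has $m\ge\eps^{-4}$ columns, where
\[\eps=\nu^{10}\,\tau .\]
Then it is PPAD-hard to find a $(1-\eps)$-approximate CE in markets whose endowment matrix belongs to this family. This holds even if all disutilities are finite powers of $1+\eps$, lie within a factor $m^2$ of one another, and satisfy $d_{ij}\le(1+1/n)\,d_{i'j}$ for all $i,i',j$.
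\end{theorem}

The error $\eps\ge m^{-1/4}$ is inverse polynomial in $n$, and these markets meet the existence conditions used in~\cite{CGMM22a}. So Theorem~\ref{thm:main} implies the hardness theorem of that paper. It also moves their separation to a pair of markets that differ in just two endowment entries.

\begin{corollary}\label{cor:transfer}
Finding a $(1-n^{-10})$-approximate CE is PPAD-hard when all disutilities are finite and all endowments equal $1/n$, except that $w_{11}=2/n$ and $w_{21}=0$. On the same instances with this transfer undone, an exact CE can be computed in polynomial time.
\end{corollary}

A simple way to treat a market of skew $\tau\le1/4$ is to ignore the skew and solve a Fisher market. This gives error $2\tau$ (Observation~\ref{obs:easy}). Hence the linear dependence of $\eps$ on $\tau$ in Theorem~\ref{thm:main} is the best possible, and the simple method is close to optimal in the following sense.

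\begin{corollary}\label{cor:threshold}
Consider markets with finite disutilities and $(1-t)/n\le w_{ij}\le(1+t)/n$ for all $i,j$, where the integer $1/t\ge4$ is given in unary. A $(1-2t)$-approximate CE can be found in polynomial time. For every fixed $\vartheta>0$, finding a $(1-t^{1+\vartheta})$-approximate CE is PPAD-hard.
\end{corollary}

Our hard markets have many more chores than agents, and we have not optimized the exponents. We make no claim about constant error.

\medskip\noindent{\bf Organization of the rest of the paper.} Section~\ref{sec:model} sets up the model and outlines the reduction. Section~\ref{sec:related} discusses earlier work and the ideas we take from it. Section~\ref{sec:system} reduces End-of-Line to a system of linear conditions, and Section~\ref{sec:market} realizes this system in a market with prescribed endowments.

\section{Model and Technical Overview}\label{sec:model}
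There are $n$ agents and $m$ chores, each in unit supply. Agent $i$ incurs disutility $d_{ij}\in(0,\infty)$ per unit of chore $j$. We write $x=(1\pm\eps)y$ for $(1-\eps)y\le x\le(1+\eps)y$, and $x_+=\max(x,0)$.

\paragraph{Exchange model.} Agent $i$ owns $w_{ij}\ge0$ units of chore $j$, with $\sum_iw_{ij}=1$, and must earn the money to pay for them. At a nonzero price vector $p\ge0$, her minimum pain per buck is $\MPB_i=\min_jd_{ij}/p_j$. Her earning under an allocation $x\ge0$ is $e_i=\sum_jx_{ij}p_j$.

\begin{definition}[\cite{BCM22,CGMM22a}]\label{def:ce}
The pair $(p,x)$ is a $(1-\eps)$-approximate CE if
\begin{enumerate}\setlength\itemsep{0em}
\item $\sum_ix_{ij}=1$ for every chore $j$;
\item $x_{ij}>0$ implies $d_{ij}/p_j=\MPB_i$;
\item $e_i=(1\pm\eps)\sum_jw_{ij}p_j$ for every agent $i$.
\end{enumerate}
\end{definition}

With finite disutilities and $\nu>0$, the economy graph and the disutility graph of~\cite{CGMM22b} are complete. The sufficient conditions of that paper then hold, and an exact CE exists.

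Put $y_i=-\ln\MPB_i$. The first two conditions of Definition~\ref{def:ce} give
\begin{equation}\label{eq:price}
p_j=\min_i e^{y_i}d_{ij},\qquad\text{and only agents attaining the minimum do chore $j$.}
\end{equation}

\paragraph{CEEI model.} Here $w_{ij}=1/n$, and the third condition is normalized to $e_i=1\pm\eps$. We use the following result as a black box.

\begin{theorem}[{\cite[Theorem 1]{CGMM22a}}]\label{thm:known}
A $(1-\eps)$-approximate CEEI can be computed in time polynomial in the input length and $1/\eps$. If all disutilities are powers of $1+\alpha$ with polynomially bounded exponents, an exact CEEI can be computed in time polynomial in the input length and $1/\alpha$.
\end{theorem}

\subsection{PPAD-Hardness with a Single Directed Link}
If every column of $W$ equals $\pi$, the equilibrium conditions are the first-order conditions of the potential $\ln\sum_j\min_ie^{y_i}d_{ij}-\sum_i\pi_iy_i$, a form of the dual program of~\cite{CKMN24}. Influence between agents is then symmetric. Ownership creates influence in one direction: the price of a chore changes the budget of its owner. The reduction of~\cite{CGMM22a} uses such links in every gadget. We can count on only one chore with unusual ownership, and we cannot choose who owns it.

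\paragraph{A reversible computation.} We first build a problem in which every variable except one, called $\theta$, must be stationary for a common potential. As $\theta$ varies, some of the stationary points run around a closed track, and each lap advances a register by one edge of an End-of-Line instance. The potential has many other stationary points, and we do not try to remove them. Instead we define a \emph{defect} that measures the failure to be a legal state of the computation. At a stationary point the defect is either almost zero or at least a constant, unless the register holds the end of a line. The condition on $\theta$ forces the defect into this gap.

\paragraph{Arbitrary owners.} We then make the potential quadratic. The directed link has to act on $\theta$ alone, whereas the unusual chore changes the budgets of all agents. We therefore represent each variable by two agents who move in opposite directions. The two agents for $\theta$ own very different relative shares of that chore. The two agents for any other variable own nearly the same relative share, so the effect on that variable cancels.

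\subsection{Realizing the System in a Market}
The variables will be the numbers $y_i$, measured against a reference agent $0$. The directed link has strength proportional to $\tau$, which may be far smaller than the second-order errors of a Taylor expansion. So we start from a market in which the earning of agent $i\ne0$ does not depend on $y_i$ at all. She shares a \emph{ladder} of small chores with agent $0$, and as $y_i$ rises she sheds work at exactly the rate that offsets her higher pay:
\[e^{y_i-R_i}+\int_{y_i}^{R_i}e^{y_i-t}\,dt=1\qquad\text{for } y_i\le R_i.\]
Much smaller chores shared by pairs of agents then supply the symmetric interactions. Finally, we bundle the columns of $W$, apart from the unusual one, so that every bundle is owned in almost exactly the proportions $\pi$.

\section{Applications and Further Related Work}\label{sec:related}
Corollary~\ref{cor:transfer} describes a group that shares responsibility for all of its chores equally, except that one member has agreed to cover another's part of one chore. Even this arrangement admits no FPTAS unless PPAD $=$ P.

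Competitive division of chores was characterized in~\cite{BMSY17}. Exact Fisher equilibria can be found in polynomial time for a fixed number of agents or chores~\cite{BS24,GM20}, and further approximation algorithms appear in~\cite{CKMN24,CJS24}. A low-rank departure from a tractable class also causes hardness in bimatrix games~\cite{Meh14}. Games of fixed rank still have an FPTAS~\cite{KT10}, whereas the endowment matrix in Corollary~\ref{cor:transfer} has rank two and does not.

The constructions closest to our market are those of~\cite{LMT26,KMN26}. Both encode a box-constrained quadratic program in a Fisher market through differences of variables. In particular,~\cite{LMT26} measures prices against a reference chore and approximates squared differences of log-prices by piecewise linear gadgets. Our reference agent and our links play the same roles. Those reductions concern exact equilibria and give no hardness at inverse-polynomial error.

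Several other ingredients are standard. Computing forward and then erasing with the inverse map is due to Bennett~\cite{Ben73}. Embedding a path in a continuous problem, with a default direction away from the path, goes back to~\cite{HPV89}. Box-constrained quadratic terms simulate truncation gates in~\cite{FGHS24}. Approximation by ridge functions through Fourier expansion is classical (see~\cite{Bar93}), and our bundling step uses the vertex-rounding argument of~\cite{LST90}.

\section{From End-of-Line to a Balanced Linear System}\label{sec:system}
We reduce from the following PPAD-complete problem~\cite{Pap94,DGP09}.

\begin{problem*}[End-of-Line]
\textbf{Given:} circuits $\Su,\Pe:\{0,1\}^k\to\{0,1\}^k$ with $\Pe(\bz)=\bz\ne\Su(\bz)$.\\
\textbf{Find:} a string $\ba$ with $\Pe(\Su(\ba))\ne\ba$, or a string $\ba\ne\bz$ with $\Su(\Pe(\ba))\ne\ba$.
\end{problem*}

Fix an instance $I$, and call such a string an \emph{endpoint}. All intermediate problems have the following form.

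\begin{definition}
Let $f$ map a box $\prod_{i=1}^N[l_i,l_i']$ to $\mathbb R^N$. A point $\xi$ of the box is a \emph{$\delta$-solution} of $f$ if, for every $i$,
\[\xi_i>l_i+\delta\ \Rightarrow\ f_i(\xi)\le\delta,\qquad\qquad \xi_i<l'_i-\delta\ \Rightarrow\ f_i(\xi)\ge-\delta .\]
\end{definition}

Section~\ref{sec:market} uses only Definition~\ref{def:balanced} and Lemma~\ref{lem:balanced}. The other symbols introduced here are local to this section.

\subsection{The Potential and the Defect}
Take one Boolean circuit with wires $1,\dots,L$ in topological order, where $L>k$. The first $k$ wires carry an input $\ba$, and each later wire is a gate of at most two earlier wires. Wires $s(1),\dots,s(k)$ carry $\Su(\ba)$, wires $p(1),\dots,p(k)$ carry $\Pe(\ba)$, and wire $L$ is $1$ exactly when $\ba=\bz$. Let $C(\ba)\in\{0,1\}^L$ list all wire values.

Let $\phi(x)=0$ for $x\le1/3$, let $\phi(x)=1$ for $x\ge2/3$, and let $\phi(x)=3(3x-1)^2-2(3x-1)^3$ in between. Its derivative is Lipschitz. A number is \emph{settled at $0$} if it is below $1/3$, and \emph{settled at $1$} if it is above $2/3$. Near a settled number, $\phi$ is constant. For $j>k$ and $u\in\mathbb R^L$, let $g_j(u)$ be the multilinear extension of gate $j$, evaluated at the numbers $\phi(u_i)$ for its input wires $i$.

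\paragraph{Variables.} Put $T=2L+1$. There is a clock $(\theta,c)\in[-3,T+2]\times[-2,2]$, and there are two registers $u,v\in[-1,2]^L$. Define the switches
\[\chi=\phi(c),\quad \zeta=\phi(\theta-L),\quad \psi=\phi(-2-\theta),\quad
\alpha_j=\phi(T+1-j-\theta),\quad\beta_j=\phi(\theta+1-j).\]
All $\alpha_j$ equal $1$ when $\theta\le L+1$, and all $\beta_j$ equal $1$ when $\theta\ge L$. If $\alpha_j>0$, then $\theta<T$ and $\alpha_i=1$ for all $i<j$. If $\beta_j>0$, then $\theta>0$ and $\beta_i=1$ for all $i<j$.

\paragraph{Targets.} The registers have targets $U,V\in[0,1]^L$. For $j\le k$,
\begin{align*}
U_j&=(1-\zeta)\,\phi(u_j)+\zeta\,\alpha_j\big[\chi\,\phi(v_{p(j)})+(1-\chi)\,\phi(v_j)\big],\\
V_j&=\zeta\,\phi(v_j)+(1-\zeta)\,\beta_j\big[\chi\,\phi(u_{s(j)})+(1-\chi)\,\phi(u_j)\big].
\end{align*}
For $j>k$, let $U_j=\alpha_jg_j(u)$ and $V_j=\beta_jg_j(v)$. The track of the clock is the zero set of
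\[H=c^2-1+h,\qquad\text{where } h=(\theta-T)_+^2+(1-\phi(u_L))\,(-\theta)_+^2 .\]

The intended motion is as follows. Along $c=1$, as $\theta$ goes from $0$ to $T$, the registers pass from $(C(\ba),0)$ through $(C(\ba),C(\Su(\ba)))$ to $(0,C(\Su(\ba)))$. On the way back along $c=-1$, the content of $v$ moves to $u$. When $u$ holds $C(\bz)$, the left bend is absent and the track continues to $\theta=-3$.

\paragraph{Potential and defect.} Define $F=(1-\psi)F_1+\psi F_0$ and $G=\Psi-\frac1{200}$, where
\begin{align*}
F_1&=\tfrac12\|u-U\|_2^2+\tfrac12\|v-V\|_2^2+\tfrac13c^3+c\,(h-1),\\
F_0&=\tfrac12\|u-C(\bz)\|_2^2+\tfrac12\|v\|_2^2+\tfrac12(c-1)^2,\\
\Psi&=\|u-U\|_2^2+\|v-V\|_2^2+H^2+v_L^2+(1-\chi)u_L^2
+\sum_{j\le k}\big[\alpha_L(u_j-u_j^2)^2+\beta_L(v_j-v_j^2)^2\big].
\end{align*}
We consider the map $(G,\nabla_{c,u,v}F)$, in which $G$ is the component belonging to $\theta$. At a given point, define $\ba,\bb\in\{0,1\}^k$ by $\ba_j=1\Leftrightarrow u_j>1/2$ and $\bb_j=1\Leftrightarrow v_j>1/2$.

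\subsection{Every Solution Contains an Endpoint}

\begin{lemma}\label{lem:legal}
Consider a point with $\Psi\le1/100$ at which neither $\ba$ nor $\bb$ is an endpoint. Then:
\begin{enumerate}\setlength\itemsep{0em}
\item with $\theta$ fixed, $U$, $V$ and $h$ are constant near the point;
\item $V_L=0$ and $(1-\chi)U_L=0$;
\item $U_1,\dots,U_k\in\{0,1\}$ if $\alpha_L>0$, and $V_1,\dots,V_k\in\{0,1\}$ if $\beta_L>0$;
\item if $\theta<-2$, then $U=C(\bz)$, $V=0$, $h=0$ and $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each term of $\Psi$ is at most $1/100$. So every register coordinate is within $0.1$ of its target, and is settled at the target whenever the target is a bit. If $\alpha_L=1$, then $u_1,\dots,u_k$ are settled at $\ba$, because $x-x^2\ge2/9$ on $[1/3,2/3]$. Likewise, if $\beta_L=1$, then $v_1,\dots,v_k$ are settled at $\bb$. Whenever $h=0$, and in particular for $0\le\theta\le T$, we have $c^2\ge0.9$. Then $c$ is settled and $\chi\in\{0,1\}$.

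Put $(\ba^+,\bb^-)=(\Su(\ba),\Pe(\bb))$ if $\chi=1$, and $(\ba^+,\bb^-)=(\ba,\bb)$ otherwise. In each case below, every variable among $c,u,v$ that enters $U$, $V$ or $h$ with a nonzero coefficient is shown to be settled. This proves part 1.

\emph{Case $\theta\le L$.} Here $\zeta=0$ and all $\alpha_j=1$. By induction over the wires, $U=C(\ba)$ and $u$ is settled at $C(\ba)$. A second induction gives $V_j=\beta_jC(\ba^+)_j$. Indeed, this is trivial if $\beta_j=0$. If $\beta_j>0$, then $c$ is settled, and each earlier $v_i$ has $\beta_i=1$ and so is settled at $C(\ba^+)_i$. Part 3 follows, as $k<L$.

If $\ba\ne\bz$, then $U_L=0$. If $\ba=\bz$, then $u_L\ge0.9$, so $h=0$ and $\chi\in\{0,1\}$, and the term $(1-\chi)u_L^2$ forces $\chi=1$. Thus $(1-\chi)U_L=0$. Next we check that $\ba^+\ne\bz$. If $\chi\ne1$, we have just seen that $\ba\ne\bz$. If $\chi=1$ and $\Su(\ba)=\bz$, then $\ba\ne\bz=\Pe(\Su(\ba))$, so $\ba$ would be an endpoint. Hence $V_L=0$, which completes part 2.

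If $\theta<-2$ and $\ba\ne\bz$, then $H>3$, which is impossible. So $\theta<-2$ implies $\ba=\bz$ and $\chi=1$, and part 4 follows.

\emph{Case $\theta\ge L+1$.} Here $\zeta=1$ and all $\beta_j=1$. The same two inductions with the registers exchanged give $V=C(\bb)$ and $U_j=\alpha_jC(\bb^-)_j$, and hence part 3. The term $v_L^2$ forces $V_L=0$, that is, $\bb\ne\bz$. If $\chi\ne1$, then $\bb^-=\bb$ and so $U_L=0$.

\emph{Case $L<\theta<L+1$.} All $\alpha_j$ and $\beta_j$ equal $1$, and $c$ is settled. The input coordinates of both registers are settled. By induction, $u$ and $v$ are settled at $C(\ba)$ and $C(\bb)$, and these are also the targets on the wires $j>k$. As before, $\bb\ne\bz$. For $j\le k$,
\[U_j=(1-\zeta)\ba_j+\zeta\,\bb^-_j,\qquad V_j=\zeta\,\bb_j+(1-\zeta)\ba^+_j .\]
Suppose $\zeta\ge1/2$. If $\bb^-_j\ne\ba_j$, then $|U_j-\ba_j|\ge1/2$, which is impossible because $u_j$ is settled at $\ba_j$ and within $0.1$ of $U_j$. So $\bb^-=\ba$. In the same way, $\zeta\le1/2$ gives $\ba^+=\bb$. Each of these two equalities implies the other. This is trivial for $\chi=0$. For $\chi=1$ it holds because $\ba$ and $\bb\ne\bz$ are not endpoints. Therefore $U=C(\ba)$ and $V=C(\bb)$. Parts 2 and 3 follow, since $\chi=0$ gives $\ba=\bb\ne\bz$.
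\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\delta_0=1/(1000L)$. At every $\delta_0$-solution of $(G,\nabla_{c,u,v}F)$, one of $\ba,\bb$ is an endpoint.
\end{lemma}

\begin{proof}
We first record an estimate. If parts 2 and 3 of Lemma~\ref{lem:legal} hold and
\begin{equation}\label{eq:small}
\|u-U\|_\infty\le\delta_0,\qquad\|v-V\|_\infty\le\delta_0,\qquad|H|\le3\delta_0,
\end{equation}
then $\Psi\le(2L+9+2+8k)\delta_0^2<1/1000$, and so $G<-\delta_0$.

Suppose $\theta\le-3+\delta_0$. Then $\psi=1$, and the conditions on $\nabla F_0$ put $(c,u,v)$ within $\delta_0$ of $(1,C(\bz),0)$ in every coordinate. Hence $U=C(\bz)$, $V=0$, $\chi=1$ and $h=0$. The estimate gives $G<-\delta_0$, which violates the condition for $\theta$.

So $\theta>-3+\delta_0$. Then $G\le\delta_0$, and hence $\Psi\le1/100$. This gives $|H|\le0.1$, so $\theta<T+2-\delta_0$, and therefore $G\ge-\delta_0$. It also gives $c^2\le1.1$ and $u,v\in[-0.1,1.1]^L$. These variables are away from the boundary, so $\|\nabla_{c,u,v}F\|_\infty\le\delta_0$.

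Assume that neither string is an endpoint. Part 1 of Lemma~\ref{lem:legal} gives
\[\nabla_{c,u,v}F_1=(H,\;u-U,\;v-V).\]
If $\psi=0$, this yields~\eqref{eq:small}. If $\psi>0$, then $\theta<-2$. By part 4 we still have $\nabla_{u,v}F=(u-U,v-V)$, and
\[\partial_cF=(c-1)\big((1-\psi)(c+1)+\psi\big).\]
The second factor is at least $1$, so $|c-1|\le\delta_0$ and~\eqref{eq:small} holds again. In both cases $G<-\delta_0$, a contradiction.
\end{proof}

\subsection{Making the System Linear}
Rescale each variable affinely to $[-1,1]$, and write $X$ for the resulting vector, with $X_1$ corresponding to $\theta$. We say that a point \emph{reveals an endpoint} if an endpoint of $I$ can be computed in polynomial time from the set of its positive coordinates. The threshold $1/2$ is the midpoint of $[-1,2]$. So by Lemma~\ref{lem:smooth}, every $\delta_1$-solution of $(G,\partial_2F,\partial_3F,\dots)$ in the new variables reveals an endpoint, where $\delta_1=\delta_0/(T+5)$.

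Both $F$ and $G$ are sums of $O(L)$ explicit piecewise polynomials, each in at most five variables. Each of them is defined and continuously differentiable everywhere. On $[-2,2]^5$, its value, its gradient and the Lipschitz constant of its gradient are at most $\poly(L)$.

\begin{lemma}\label{lem:ridge}
In polynomial time one can compute rational affine functions $\ell_1,\ell_2,\dots$ of $X$, with $|\ell_s|\le1$ on the cube, and polynomially bounded rationals $\gamma_s,\gamma'_s$, such that on the cube
\[\Big\|\nabla F-\nabla\sum_s\gamma_s(\ell_s)_+^2\Big\|_\infty\le\frac{\delta_1}4,\qquad\Big|G-\sum_s\gamma'_s(\ell_s)_+\Big|\le\frac{\delta_1}4 .\]
\end{lemma}

\begin{proof}
It suffices to treat one summand $g$ to any prescribed inverse-polynomial accuracy. Multiply $g$ by $\prod_{i=1}^5\phi(2-|X_i|)$, where the product is over its five variables, and extend it from $[-2,2]^5$ with period $4$. This leaves $g$ unchanged near $[-1,1]^5$ and preserves the polynomial bounds.

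The Fej\'er mean of order $M$ is the convolution of $g$ with a nonnegative kernel of mass one and first absolute moment $O(\log M/M)$~\cite[Ch.~III]{Zyg}. Convolution commutes with differentiation. So this mean approximates $g$ and $\nabla g$ uniformly to within $\poly(L)\log M/M$, and a polynomial $M$ suffices. The mean is a sum of $O(M^5)$ terms $\Phi(\langle\mathbf k,X\rangle)$, where $\mathbf k\in\{-M,\dots,M\}^5$ and $\Phi$ is a sinusoid of period $4$ and polynomial amplitude. The dimension is fixed, so Riemann sums give the coefficients to inverse-polynomial accuracy in polynomial time.

On $[-5M,5M]$, approximate $\Phi$ (for $G$) or $\Phi'$ (for $F$) by a continuous piecewise linear function with rational values on a polynomially fine grid. On this interval, such a function is a linear combination of functions $(t-t_0)_+$, if we allow $t_0$ to lie to the left of the interval. One of its antiderivatives is the same combination of the functions $\frac12(t-t_0)_+^2$. Substitute $t=\langle\mathbf k,X\rangle$ and normalize the affine functions.
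\end{proof}

Write $\mathbf e_1$ for the first unit vector.

\begin{lemma}\label{lem:affine}
In polynomial time one can compute a symmetric matrix $\bar A\in\mathbb Q^{N\times N}$, a vector $\bar b\in\mathbb Q^N$ and a rational $\delta_2\ge1/\poly(|I|)$ with the following properties. On $[-1,1]^N$ we have $\|\bar A\xi+\bar b\|_\infty\le1$, and every $\delta_2$-solution of $\bar f(\xi)=\bar A\xi+\bar b+\xi_2\mathbf e_1$ reveals an endpoint.
\end{lemma}

\begin{proof}
Extend the list of Lemma~\ref{lem:ridge} by the negative of each of its members, with coefficients zero. Let $\gamma^*=1+\max_s|\gamma_s|$. Since $x_+^2+(-x)_+^2=x^2$, the function $Q=\gamma^*\sum_s(\ell_s)_+^2$ is a quadratic polynomial. With $\bar\gamma_s=2(\gamma^*-\gamma_s)\ge2$,
\[\sum_s\gamma_s(\ell_s)_+^2=Q-\tfrac12\sum_s\bar\gamma_s(\ell_s)_+^2 .\]
Choose a polynomially bounded integer $\Lambda\ge1$ with $\sum_s|\gamma'_s|\le\Lambda/4$ and $\sum_s\bar\gamma_s\|\nabla\ell_s\|_\infty\le\Lambda$. Put $\rho=\delta_1/(8\Lambda)$. Introduce variables $q_s\in[0,2]$ for $s\ge1$ and a variable $q_0\in[-1,1]$. Let $\Gamma=\sum_{s\ge1}\gamma'_sq_s$ and
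\[E=Q(X)+\sum_{s\ge1}\bar\gamma_s\Big(\frac{q_s^2}2-q_s\ell_s(X)\Big)+\rho\Big(\frac{q_0^2}2-\frac{q_0\Gamma}\Lambda\Big).\]
This is a quadratic polynomial. Let $D$ be a polynomial bound on $\|\nabla E\|_\infty$ over the box, and let $K=4\Lambda(1+D)/\delta_1$. Consider a $\rho^2$-solution of $\nabla E+Kq_0\mathbf e_1$, where the first coordinate is $X_1$.

For $s\ge1$, the component of $q_s$ is within $\rho/4$ of $\bar\gamma_s(q_s-\ell_s)$. If $q_s>(\ell_s)_++\rho$, then both $q_s$ and this component exceed $\rho^2$, which is forbidden. If $q_s<(\ell_s)_+-\rho$, then $\ell_s>0$, $q_s<1$, and the component is below $-\rho^2$, which is also forbidden. So $|q_s-(\ell_s)_+|\le\rho$, and therefore
\[\|\nabla_XE-\nabla F\|_\infty\le\delta_1/2,\qquad|\Gamma-G|\le\delta_1/2 .\]
The component of $q_0$ is $\rho(q_0-\Gamma/\Lambda)$, and $|\Gamma/\Lambda|\le1/2$. Hence $|q_0-\Gamma/\Lambda|\le\rho$, which gives $|\Lambda q_0-G|\le5\delta_1/8$.

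If $X_1>-1+\delta_1$, then $Kq_0\le1+D$. So $\Lambda q_0\le\delta_1/4$ and $G\le\delta_1$. Symmetrically, $X_1<1-\delta_1$ implies $G\ge-\delta_1$. The conditions for the other $X_i$ hold with error $\rho^2+\delta_1/2\le\delta_1$. Thus $X$ is a $\delta_1$-solution of $(G,\partial_2F,\partial_3F,\dots)$.

Finally, translate each $q_s$ with $s\ge1$ to $[-1,1]$, list $q_0$ as the second coordinate, divide the map by $K$, and put $\delta_2=\rho^2/K$. The matrix $\bar A$ is the Hessian of $E/K$, so it is symmetric.
\end{proof}

\subsection{Allowing an Arbitrary Feedback Vector}
The market will supply a vector $z$ outside our control in place of $\mathbf e_1$. It will also add an unknown common term to all components.

\begin{definition}\label{def:balanced}
A \emph{balanced system} consists of a symmetric matrix $A\in[-1,1]^{(n-1)\times(n-1)}$, vectors $b,z\in[-1,1]^{n-1}$, an index $r$ and a number $\delta>0$. A point $\xi\in[-1,1]^{n-1}$ \emph{solves} it if $|\sum_i\xi_i|\le\delta^2$ and, for some $\mu\in\mathbb R$, $\xi$ is a $\delta^2$-solution of
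\[A\xi+b+\delta\,\xi_r\,z+\mu\mathbf 1 .\]
\end{definition}

\begin{lemma}\label{lem:balanced}
From $I$ one can compute in polynomial time a rational $\delta\in(0,1/10)$, with $1/\delta\le\poly(|I|)$, such that the following holds. Given $n\ge1/\delta^2$ rationals in $[-1,1]$ whose maximum and minimum differ by exactly $1$, one can in polynomial time label them $z_0,\dots,z_{n-1}$ and compute $A,b,r$, so that every solution of the balanced system with $z=(z_1,\dots,z_{n-1})$ reveals an endpoint.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:affine}, decrease $\delta_2$ if needed so that $\delta_2\le1/N$, and let $\delta=\delta_2/11$.

Let $1^+$ and $1^-$ index a largest and a smallest of the given numbers. Sort the others and pair them consecutively. The gaps within these pairs sum to at most $1$, so fewer than $4/\delta_2$ of them exceed $\delta_2/4$. As $n\ge121/\delta_2^2$, we can choose pairs $(a^+,a^-)$ for $a=2,\dots,N$ with $|z_{a^+}-z_{a^-}|\le\delta_2/4$, and give the label $0$ to an index outside all chosen pairs. Partition the nonzero labels into \emph{blocks}: the $N$ pairs, and singletons.

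Let $S_i$ be the sum of $\xi$ over the block of $i$. Put $\xi^+=(\xi_{1^+},\dots,\xi_{N^+})$ and $r=2^+$, and define
\[f_i(\xi)=\frac{10}{\delta_2}S_i+z_i\xi_r+\mu'+\begin{cases}(\bar A\xi^++\bar b)_a&\text{if }i=a^+,\\0&\text{otherwise.}\end{cases}\]
The map $\delta f$ has the form in Definition~\ref{def:balanced}, with $\mu=\delta\mu'$, and this defines $A$ and $b$. The matrix $A$ is symmetric, and all entries of $A$ and $b$ have absolute value at most $\delta(10/\delta_2+1)\le1$. A solution $\xi$ of the balanced system is a $\delta$-solution of $f$ for some $\mu'$.

We claim that $|S_i|\le\delta_2/2$ for all $i$. Suppose that a block has sum above $\delta_2/2$. It contains a positive coordinate $i$, so $\delta\ge f_i>5+\mu'-2$. Since $\sum_i\xi_i\le\delta^2$, another block has negative sum. It contains a negative coordinate $i'$, so $-\delta\le f_{i'}<\mu'+2$. Together these give $2\delta>1$, which is false. A sum below $-\delta_2/2$ is excluded in the same way.

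Now suppose that $\xi_{a^+}>-1+\delta_2$. Then $\xi_{a^-}<1-\delta_2/2$, and so $f_{a^+}-f_{a^-}\le2\delta$. Moreover,
\[f_{a^+}-f_{a^-}=(\bar A\xi^++\bar b)_a+(z_{a^+}-z_{a^-})\,\xi^+_2\]
is within $\delta_2/4$ of $\bar f_a(\xi^+)$. Hence $\bar f_a(\xi^+)\le\delta_2$. The condition at the other end of the interval is symmetric. So $\xi^+$ is a $\delta_2$-solution of $\bar f$.
\end{proof}

\section{PPAD-Hardness for Prescribed Endowments}\label{sec:market}
Let $\delta$ be given by Lemma~\ref{lem:balanced}. Let $W$ satisfy the hypotheses of Theorem~\ref{thm:main} and have $n\ge C_0/\delta^2$ rows, where $C_0$ is a sufficiently large absolute constant. Then $\nu\le1/n\le\delta^2/C_0$. In this section $O(\cdot)$ hides only absolute constants, which do not depend on $C_0$.

Choose a column $\omega$ of $W$ that attains the maximum in~\eqref{eq:params}, and call its chore \emph{marked}. Put $z_i=(\omega_i/\pi_i-1)/\tau$. The $\pi$-weighted average of the $z_i$ is zero, and their maximum and minimum differ by $1$. So they lie in $[-1,1]$. Lemma~\ref{lem:balanced} labels the agents $0,\dots,n-1$ and supplies $A$, $b$ and $r$.

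\subsection{Tasks and Disutilities}
We first describe a market whose items we call \emph{tasks}. Each task will then be made from a bundle of chores. Set
\[R=\nu^2,\qquad\eta=\tau\nu^9,\qquad\eps=\eta\nu,\qquad\sigma=\delta\pi_r\nu^6,\qquad M=\lceil1/\eps\rceil .\]
For agents $i,k\ge1$, set
\begin{gather*}
R_i=\frac{\nu^3}{\pi_i},\qquad K_{ik}=\frac{\eta\,\pi_i\pi_k}{\nu^3}(2-A_{ik}),\qquad K_i=\sum_{k\ge1}K_{ik},\\
\kappa_i=\pi_i(1+\sigma\tau z_i-\eta b_i)-K_i-2R\sum_{k\ge1,\,k\ne i}K_{ik},
\end{gather*}
and let $R_0=0$. Since $\tau\le1/\nu$, we have, for $i\ge1$,
\begin{equation}\label{eq:sizes}
\begin{gathered}
\eta\le\nu^8,\qquad\eps\le\nu^9,\qquad\sigma\tau\le\nu^5,\qquad\nu^3\le R_i\le R,\\
K_i\le3\pi_i\nu^5,\qquad K_iR^2\le3\eps\pi_i,\qquad\kappa_i=\pi_i(1+O(\nu^5)).
\end{gathered}
\end{equation}

\paragraph{The tasks.} A task $j$ has a \emph{size} $s_j>0$ and an \emph{offset} $o_{ij}$ for each agent. Its ideal disutility is $d^*_{ij}=s_je^{o_{ij}}$. The table lists the \emph{candidates} for each task with their offsets. Every other agent has offset $3R$. The \emph{grid} of an interval is the set of midpoints of its $M$ equal subintervals. The symbol $[i=r]$ is $1$ if $i=r$ and $0$ otherwise.

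\begin{center}\small
\begin{tabular}{lll}
\toprule
Task & Size & Candidates and offsets\\
\midrule
home task $\home_0$ & $\pi_0-(n-1)\nu^3$ & $R_i$ for every agent $i\ge0$\\
home task $\home_i$, $i\ge1$ & $\kappa_i+(K_i-\sigma[i=r])e^{R_i}$ & $-R_i$ for $i$;\ \ $0$ for agent $0$\\
ladder of $i\ge1$: $t$ in the grid of $[-R_i,R_i]$ & $2R_i\kappa_i/M$ & $-t$ for $i$;\ \ $0$ for agent $0$\\
link of $1\le i<k$: $t$ in the grid of $[-2R,2R]$ & $4RK_{ik}/M$ & $-t$ for $i$;\ \ $0$ for $k$\\
marked task $*$ & $\sigma$ & $0$ for $r$\\
\bottomrule
\end{tabular}
\end{center}

The number of unmarked tasks is $J\le n^2M\le2/(\nu^2\eps)$.

\begin{lemma}\label{lem:bundle}
In polynomial time, the unmarked chores can be partitioned into $J$ nonempty bundles so that every bundle $\mathcal B$ and every agent $i$ satisfy $\frac1{|\mathcal B|}\sum_{j\in\mathcal B}w_{ij}=(1\pm\eps)\pi_i$.
\end{lemma}

\begin{proof}
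Consider variables $Y_{jg}\ge0$, for unmarked chores $j$ and $1\le g\le J$, subject to
\[\sum_gY_{jg}=1\ \text{ for all }j,\qquad\sum_jY_{jg}w_{ij}=\frac{m\pi_i-\omega_i}J\ \text{ for all }i,g.\]
The point $Y_{jg}=1/J$ is feasible. Compute a vertex. It has at most $m-1+nJ$ positive coordinates, so at most $nJ$ chores are split among bundles. Assign each of these to an arbitrary bundle. Then $\sum_{j\in\mathcal B}w_{ij}$ is within $nJ+1$ of $m\pi_i/J$. As $m\ge\eps^{-4}$, the relative error is at most
\[\frac{2nJ^2}{m\nu}\le\frac{8\eps^2}{\nu^6}\le\frac\eps3 .\]
Summing over $i$ gives $|\mathcal B|=(1\pm\eps/3)\,m/J$. Dividing the two estimates proves the lemma.
\end{proof}

\paragraph{Disutility matrix.} Match the bundles with the unmarked tasks, and let the marked chore alone form the bundle of the marked task. Agent $i$ has the same disutility for all chores in the bundle $\mathcal B$ of task $j$. It is a power of $1+\eps$ within a factor $e^{\eps}$ of $d^*_{ij}/|\mathcal B|$. The nearest power is within a factor $e^{\eps/2}$, so a numerical approximation suffices to find a suitable one. Since $1/\eps\le m$, the construction takes time polynomial in the lengths of $I$ and $W$.

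All sizes lie in $[\eps^2,2]$ and all offsets lie in $[-2R,3R]$. So any two disutilities are within a factor $O(m/\eps^2)\le m^2$. Two disutilities for the same chore are within a factor $e^{5R+2\eps}\le1+1/n$. These are the restrictions stated in Theorem~\ref{thm:main}.

\subsection{Properties of an Approximate CE}
Fix a $(1-\eps)$-approximate CE of this market, and scale the prices so that $y_0=0$. By~\eqref{eq:price}, the chores of one bundle have equal prices. Merge each bundle into its task by adding prices and disutilities and averaging allocations. This changes neither $e_i$ nor $y_i$. From now on $j$ ranges over tasks.

Let $\Pi$ be the total price. Lemma~\ref{lem:bundle} and Definition~\ref{def:ce} give
\begin{equation}\label{eq:budget}
e_i=(1\pm3\eps)B_i,\qquad\text{where } B_i=\pi_i(\Pi-p_*)+\omega_ip_*=\pi_i(\Pi+\tau z_ip_*)>0 .
\end{equation}
Call $y_i+o_{ij}$ the \emph{bid} of agent $i$ for task $j$. By~\eqref{eq:price}, an agent who does part of $j$ bids within $2\eps$ of the lowest bid, and $\ln(p_j/s_j)$ is within $\eps$ of the lowest bid.

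\paragraph{Bounded range.} The home tasks confine each $y_i$ to its intended interval.

\begin{lemma}\label{lem:range}
We have $|y_i|\le R_i+2\eps$ and $B_i=\pi_i(1+O(R))$ for all $i$. Tasks are done only by their candidates, and agent $0$ does part of $\home_0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:budget}, every agent does part of some task. Comparing bids for that task gives $y_i-y_k\le6R$ for all $i,k$. So $|y_i|\le6R$ and $p_j=s_j(1+O(R))$. By~\eqref{eq:sizes}, $\home_0$ has size $\pi_0-O(R)$, each other $\home_i$ has size $\pi_i(1+O(\nu^5))$, and the remaining tasks have total size $O(R)$. Hence $\Pi=1+O(R)$, and both $B_i$ and $e_i$ equal $\pi_i(1+O(R))$.

Let $Z$ be the set of agents who do part of $\home_0$, and suppose that $0\notin Z$. For $i\in Z$ and $k\ne i$ we have $y_i+R_i\le y_k+R_k+2\eps$. As $R_i>2\eps$, this gives
\[y_i-R_i<y_k+R_k-2\eps .\]
The offset of $k$ for $\home_i$ is at least $R_k$, so $i$ does all of $\home_i$. The agents of $Z$ therefore earn at least $\pi_0+\sum_{i\in Z}\pi_i-O(R)$. But they earn at most $\sum_{i\in Z}\pi_i+O(R)$. This is a contradiction, because $\pi_0\ge\nu$ and $R=\nu^2$. Thus $0\in Z$, which gives $y_i\ge-R_i-2\eps$ for all $i$.

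Consequently, every bid of a non-candidate is at least $2R-2\eps$. Agent $0$ bids $0$ for each home task, so only candidates do home tasks. An agent $i\ge1$ earns at least $\nu/2$, which exceeds the total price of the tasks other than home tasks. So she does part of $\home_i$ or of $\home_0$. In both cases, comparison with the bid of agent $0$ gives $y_i\le R_i+2\eps$. Finally, each task has a candidate with offset $0$, whose bid is at most $R+2\eps$. This excludes all non-candidates.
\end{proof}

For $i\ge1$, let $\xi_i$ be the point of $[-1,1]$ nearest to $y_i/R_i$. Then $|y_i-R_i\xi_i|\le2\eps$. Put $\Sigma=\sum_{i\ge1}\xi_i$. We will show that $\xi$ solves the balanced system.

\paragraph{Complementarity.} For $i\ge1$, let $\lambda_i$ be the money that $i$ earns from $\home_0$, minus the money that agent $0$ earns from $\home_i$.

\begin{observation}\label{obs:sign}
If $\xi_i>-1+\delta^2$, then $\lambda_i\le0$. If $\xi_i<1-\delta^2$, then $\lambda_i\ge0$.
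\end{observation}

\begin{proof}
We have $\delta^2R_i\ge\nu^4>2\eps$. In the first case $i$ bids more than $2\eps$ for $\home_0$, so she does none of it. In the second case she bids less than $-2\eps$ for $\home_i$, so agent $0$ does none of it.
\end{proof}

\paragraph{Linear earnings.} We now evaluate the budget conditions.

\begin{lemma}\label{lem:linear}
Let $\mu=(\Pi-1)/\eta-2\Sigma$. For every $i\ge1$,
\begin{equation}\label{eq:linear}
\frac{\lambda_i}{\eta\pi_i}=(A\xi)_i+b_i+\delta\,\xi_rz_i+\mu+O(\nu).
\end{equation}
Moreover, $\Pi=1+\nu^3\Sigma+O(\nu^5)$.
\end{lemma}

\begin{proof}
We go through the tasks for which $i$ is a candidate.

\emph{Home and marked tasks.} By Lemma~\ref{lem:range}, the lowest bid for $\home_i$ is $y_i-R_i+O(\eps)$. Agent $r$ does all of the marked task, and $p_*=\sigma e^{y_r}(1+O(\eps))$. Thus
\begin{equation}\label{eq:home}
p_{\home_i}+[i=r]\,p_*=\kappa_ie^{y_i-R_i}+K_ie^{y_i}+O(\eps\pi_i).
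\end{equation}
From the home tasks and the marked task, agent $i$ earns this amount plus $\lambda_i$.

\emph{Ladder.} Agent $i$ does all of the tasks with $t>y_i+2\eps$, and agent $0$ does all of those with $t<y_i-2\eps$. The grid has spacing at most $\eps$. Comparing sums with integrals, $i$ earns
\[\kappa_i\int_{y_i}^{R_i}e^{y_i-t}\,dt+O(\eps\pi_i)=\kappa_i\big(1-e^{y_i-R_i}\big)+O(\eps\pi_i)\]
from her ladder. Agent $0$ earns $\kappa_i(y_i+R_i)+O(\eps\pi_i)$ from it.

\emph{Links.} For $i<k$, the link is divided at $t=y_i-y_k+O(\eps)$. So $i$ does tasks of total size $K_{ik}(2R-y_i+y_k+O(\eps))$. Since $K_{ik}=K_{ki}$, the same formula with $i$ and $k$ exchanged gives the part done by $k$. Prices equal sizes up to a factor $1+O(R)$. Hence, over all her links, $i$ earns
\[\sum_{k\ge1,\,k\ne i}K_{ik}(2R-y_i+y_k)+O(K_iR^2).\]

Add the three contributions. The terms $\kappa_ie^{y_i-R_i}$ cancel. Using $e^{y_i}=1+y_i+O(R^2)$ and $K_iR^2\le3\eps\pi_i$, we get
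\[e_i=\lambda_i+\Big(\kappa_i+K_i+2R\sum_{k\ge1,\,k\ne i}K_{ik}\Big)+\sum_{k\ge1}K_{ik}y_k+O(\eps\pi_i).\]
Substitute the definition of $\kappa_i$, and use $K_{ik}R_k=\eta\pi_i(2-A_{ik})$. This gives
\begin{equation}\label{eq:earn}
\frac{e_i}{\pi_i}=\frac{\lambda_i}{\pi_i}+1+\sigma\tau z_i+\eta\big(2\Sigma-(A\xi)_i-b_i\big)+O(\eps).
\end{equation}
On the other side, $p_*=\sigma(1+R_r\xi_r+O(R_r^2))$, because $\eps\le R_r^2$. Also $\sigma\tau R_r=\delta\eta$ and $\sigma\tau R_r^2\le\eps$. So~\eqref{eq:budget} and Lemma~\ref{lem:range} give
\begin{equation}\label{eq:need}
\frac{e_i}{\pi_i}=\Pi+\sigma\tau z_i+\eta\,\delta\,\xi_rz_i+O(\eps).
\end{equation}
Equate~\eqref{eq:earn} and~\eqref{eq:need} and divide by $\eta=\eps/\nu$ to obtain~\eqref{eq:linear}.

For the total price, note that $p_{\home_0}=\pi_0-(n-1)\nu^3+O(\eps)$, as agent $0$ does part of $\home_0$. Add~\eqref{eq:home} and both earnings from the ladder, for every $i\ge1$. The links and the terms $K_ie^{y_i}$ contribute $O(\nu^5)$ in all. Hence
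\[\Pi=\pi_0-(n-1)\nu^3+\sum_{i\ge1}\kappa_i(1+y_i+R_i)+O(\nu^5)=1+\nu^3\Sigma+O(\nu^5),\]
where we used $\kappa_i=\pi_i(1+O(\nu^5))$ and $\pi_iR_i=\nu^3$.
\end{proof}

\paragraph{Balance.} It remains to control the sum of the coordinates.

\begin{lemma}\label{lem:solves}
The point $\xi$ solves the balanced system.
\end{lemma}

\begin{proof}
The error term in~\eqref{eq:linear} is at most $\delta^2$ when $C_0$ is large. By Observation~\ref{obs:sign}, $\xi$ is therefore a $\delta^2$-solution of $A\xi+b+\delta\xi_rz+\mu\mathbf 1$.

Suppose that $\Sigma>\nu$. Then $\Pi-1\ge\nu^4/2$ by Lemma~\ref{lem:linear}, so $(\Pi-1)/\eta\ge\nu^{-4}/2$. All other terms on the right of~\eqref{eq:linear} are $O(n)=O(1/\nu)$. Hence every $\lambda_i$ is positive. By Observation~\ref{obs:sign} every $\xi_i$ is then negative, which contradicts $\Sigma>\nu$. In the same way, $\Sigma<-\nu$ would make every $\lambda_i$ negative and every $\xi_i$ positive. So $|\Sigma|\le\nu\le\delta^2$.
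\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $I$, compute $\delta$, take $n=\lceil C_0/\delta^2\rceil$, and build the market above with $W=W_n$. This takes time polynomial in $|I|$. By Lemmas~\ref{lem:solves} and~\ref{lem:balanced}, any $(1-\eps)$-approximate CE defines a point $\xi$ that reveals an endpoint. We have $\xi_i>0$ exactly when $\MPB_i<\MPB_0$. So an endpoint can be computed from the prices in polynomial time.
\end{proof}

The matching upper bound is a direct consequence of Theorem~\ref{thm:known}.

\begin{observation}\label{obs:easy}
If all disutilities are finite, $0<\eps\le1/2$ and $\eps\ge2\tau$, then a $(1-\eps)$-approximate CE can be computed in time polynomial in the input length, $1/\nu$ and $1/\eps$.
\end{observation}

\begin{proof}
Let $K=\lceil20/(\nu\eps)\rceil$, and replace agent $i$ by $\lceil K\pi_i\rceil$ copies. Compute a $(1-\eps/20)$-approximate CEEI and merge the copies. Then $(1-\eps/20)^2\le e_i/(K\pi_i)\le(1+\eps/20)^2$. The total price is $\Pi=\sum_ie_i$, so $e_i=(1\pm\eps/4)\pi_i\Pi$.

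In each column of $W$, the ratios $w_{ij}/\pi_i$ have $\pi$-weighted average $1$, so they all lie within $\tau$ of $1$. Hence $\sum_jw_{ij}p_j=(1\pm\eps/2)\pi_i\Pi$. It remains to note that $\frac{1+\eps/4}{1-\eps/2}\le1+\eps$ and $\frac{1-\eps/4}{1+\eps/2}\ge1-\eps$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:transfer} and~\ref{cor:threshold}]
Fix an integer $a\ge0$, and let $t=n^{-a}$ and $m=(n^{10}/t)^4$. Let all entries of $W_n$ equal $1/n$, except that $w_{11}=(1+t)/n$ and $w_{21}=(1-t)/n$. Then $\nu\ge(1-1/m)/n$ and
\[\tau\ge\frac{1+t}{1+t/m}-\frac{1-t}{1-t/m}\ge2t\Big(1-\frac1m\Big).\]
So $\eps=\nu^{10}\tau\ge t\,n^{-10}$ and $m\ge\eps^{-4}$. By Theorem~\ref{thm:main}, finding a $(1-t\,n^{-10})$-approximate CE is PPAD-hard for this family.

Taking $a=0$ gives the hardness in Corollary~\ref{cor:transfer}. The disutilities are then powers of $1+\eps$ with $\eps\ge n^{-10}$ and with exponents $O(\eps^{-1}\log m)$ in absolute value. So Theorem~\ref{thm:known} finds an exact CE in polynomial time once the transfer is undone.

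Taking $a=\lceil10/\vartheta\rceil$ gives $t^{1+\vartheta}\le t\,n^{-10}$, which proves the hardness in Corollary~\ref{cor:threshold}. For the algorithm, compute a $(1-t/8)$-approximate CEEI. It has $e_i=(1\pm t/2)\Pi/n$, while $\sum_jw_{ij}p_j=(1\pm t)\Pi/n$. The last step of the proof of Observation~\ref{obs:easy}, with $\eps=2t$, shows that this is a $(1-2t)$-approximate CE.
\end{proof}

\end{document}
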